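# Exact Dictionary Recovery from Generic Sparse Codes in Independent Noise of Unknown Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniqueness theorems for noisy sparse coding determine the dictionary up to an error proportional to the noise. We remove this error when the noise is independent of the signal and the $k$-sparse codes have a generic sub-Gaussian law. For every dictionary of rank at least $k+2$ satisfying the spark condition, the distribution of the data determines the dictionary, the code law and the noise law, up to permutation and scaling, in two settings. In the first, the codes are bounded and the noise has an arbitrary unknown law of smaller diameter than the signal; this threshold is sharp. In the second, the noise has any size and is an unknown linear mixture of independent light-tailed sources. Given a priori size bounds, $N$ samples yield error $O(N^{-1/2})$, with a nonexplicit constant, in the first setting and for noise that is Gaussian or has independent sub-Gaussian coordinates.

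## Index Terms

Dictionary learning, sparse coding, identifiability, blind deconvolution, zeros of entire functions

## I. Introduction

Suppose we observe samples of $Y=AX+E$, where $A$ is an unknown matrix, $X$ is $k$-sparse and $E$ is noise. Without noise, sufficiently varied codes determine every $A$ that satisfies the spark condition [2], [3]. The manuscript [1] sets out to extend this to noise of norm at most $\varepsilon$, and Garfinkle and Hillar [4] prove such an extension: if $\varepsilon$ is small enough, the columns of $A$ are determined to within $C\varepsilon$. A recent guarantee for sparse autoencoders [5] also has an error governed by the reconstruction error.

These results do not say whether more data can remove the error, or what happens when the noise is comparable to the signal. Against adversarial noise the error is unavoidable. We show that against independent noise, and for generic code laws, it disappears, even though the noise law is unknown. For light-tailed models, the only remaining ambiguity is that the *whole* signal may trade places with a factor of the noise (Theorem 1). This cannot happen if the noise has smaller diameter than a bounded signal, or if it is a linear mixture of independent sources (Corollary 1). We also prove a stability estimate in which the discrepancy between data distributions replaces $\varepsilon$ (Theorem 2). As in [1], one choice of codes works for all dictionaries at once, and the competing matrix need not satisfy any spark condition.

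Earlier work on random noise assumes more about the dictionary, the dependence among coefficients, or the noise. The results of [6], [7] concern local optima near an incoherent dictionary. Noisy independent component analysis [8] uses independent coefficients and Gaussian noise. In deconvolution with unknown noise, Delaigle and Hall [9] assume the noise is symmetric. The closest result is that of Gassiat, Le Corff and Lehéricy [10], who identify a light-tailed signal with suitably dependent components when the noise splits into two independent blocks of coordinates. Their theorem addresses coordinatewise independent noise with no tail condition on it. Ours needs no independence or symmetry within the noise.

Separating the factors of a convolution by the zeros of their transforms is the idea of Lane and Bates [11]. Rubel, Squires and Taylor [12] proved a related irreducibility theorem for sums $\sum f_i(z_i)$. Our new step is that *any small piece* of the zero set determines a generic sparse signal among all sparse signals. Its proof uses a count of Taylor coefficients modeled on the rank bounds of web geometry [13], followed by the intersection of column spans used in [1], [3], [4].

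## II. Definitions

Fix $k\ge1$ and $n,m\ge k+2$. Put $[m]=\{1,\dots,m\}$ and $M=\binom mk$. For $A\in\mathbb R^{n\times m}$ with columns $a_i$, write $\mathcal A_S=\mathrm{Span}\{a_i:i\in S\}$. A *cyclic interval* is a set $\{i,\dots,i+k-1\}$ modulo $m$. Fix a family $\mathcal S$ of $k$-subsets of $[m]$ containing the $m$ cyclic intervals; for example, $\mathcal S$ may consist of all $k$-subsets. The vectors supported in $S$ form the space $\mathbb R^S$.

The product $z\cdot y=\sum z_iy_i$ is bilinear. We use it to identify vectors with linear forms, and we identify real subspaces with their complexifications.

**Definition 1:** The matrix $A$ is a *proper dictionary* if it has unit columns, has rank at least $k+2$, and satisfies the lower-RIP $\|Ax\|\ge\alpha\|x\|$ for some $\alpha>0$ and all $2k$-sparse $x$.

The last requirement is the spark condition. For $k\ge2$ it implies the rank condition.

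Let $\Theta$ be the gap metric on subspaces, that is, the operator norm of the difference of their orthogonal projections. We use the main lemma of [1] in its published form.

*Fact 1* [4, Lemma 1]: For each proper dictionary $A$ there are $C_0,\gamma_0>0$ with the following property. Let $B\in\mathbb R^{n\times m}$ and $0\le\gamma<\gamma_0$. Suppose that for each cyclic interval $S$, some $k$ columns of $B$ span a subspace within gap $\gamma$ of $\mathcal A_S$. Then $\|(A-BPD)e_i\|\le C_0\gamma$ for all $i$, for some permutation matrix $P$ and invertible diagonal matrix $D$.

**Definition 2:** A random vector $Z$ is *light-tailed* if $\mathbb Ee^{r\|Z\|}<\infty$ for all $r$. Its *transform* $\widehat Z(z)=\mathbb Ee^{z\cdot Z}$ is then entire and determines its law. It is *$R$-sub-Gaussian* if $\mathbb Ee^{\|Z\|^2/R^2}\le2$, and *sub-Gaussian* if this holds for some $R$. We write $\operatorname{diam}Z$ for the diameter of its support.

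*Fact 2* (Titchmarsh [14]): If $Z$ is a bounded real random variable, then $\widehat Z$ has $(\operatorname{diam}Z)\,r/\pi+o(r)$ zeros in the disc of radius $r$, counted with multiplicity. (The statement for densities gives the general one on adding an independent uniform variable.)

**Definition 3:** Let $q=16nkM^2$, and let $\mathcal I$ be the set of multi-indices $\beta\in\mathbb Z_{\ge0}^m$ with $|\beta|\le q$ that are supported in a member of $\mathcal S$. A sub-Gaussian random vector $X$ with values in $\bigcup_{S\in\mathcal S}\mathbb R^S$ is *generic* if, for every $t\in\mathbb C^m$, the numbers

$$\mathbb E\,[X^\beta e^{t\cdot X}],\qquad\beta\in\mathcal I,\tag{1}$$

generate a field of transcendence degree at least $|\mathcal I|-m-1$ over $\mathbb Q$.

This says that the tilted moments of $X$ obey few algebraic relations. It involves neither the dictionary nor the noise. Section IV gives an explicit example and shows that arbitrarily small random reweightings of a sub-Gaussian law with densities on the supports are almost surely generic.

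Standard facts about analytic sets are taken from [15].

## III. Exact Uniqueness Theorem

**Definition 4:** A *model* is a triple $(B,X',E')$, where $B$ is any real $n\times m$ matrix, $X'$ is a random $k$-sparse vector, $E'$ is independent of $X'$, and $BX'$ and $E'$ are light-tailed. Its *data* is $BX'+E'$.

Throughout this section $(A,X,E)$ is a model with $A$ proper and $X$ generic. We write

$$Y=AX+E,\qquad\Phi=\widehat X,\qquad F(z)=\widehat{AX}(z)=\Phi(A^\top z),\qquad V=\{z\in\mathbb C^n:F(z)=0\}.$$

**Theorem 1:** Let $A$ be proper and $X$ generic. If the data of a model $(B,X',E')$ has the same law as $Y$, then at least one of the following holds.

(i) There are a permutation matrix $P$ and an invertible diagonal matrix $D$ with $A=BPD$, $X'\overset d=PDX$ and $E'\overset d=E$.

(ii) There is an entire function $\Omega$ with $\widehat{E'}=\widehat{AX}\,\Omega$ and $\widehat E=\widehat{BX'}\,\Omega$.

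**Corollary 1:** In Theorem 1, conclusion (i) holds in each of the following cases.

(a) *Any law.* $X$ is bounded and $\operatorname{diam}E'<\operatorname{diam}AX$.

(b) *Any size.* $E'=W\xi$, where $W$ is any matrix and $\xi$ has independent light-tailed entries.

If the support of $X$ is bounded and symmetric, (a) covers all noise with $\|E'\|\le\varepsilon$ for any $\varepsilon<\operatorname{ess\,sup}\|AX\|$, whatever the value of $\alpha$. Case (b) includes Gaussian noise of unknown covariance.

To state the stability result, define the norm

$$\|f\|_*^2=\int_{\mathbb C^n}|f(z)|^2e^{-\|z\|^3}\,dz.$$

For $B$ with unit columns, let $\mathrm{dist}(A,B)$ be the minimum of $\max_i\|(A-BPD)e_i\|$ over permutation matrices $P$ and diagonal sign matrices $D$.

**Definition 5:** Fix $R>0$ and one of the following classes of noise laws:

- all laws of diameter at most $\rho$, where $X$ is bounded and $\rho<\operatorname{diam}AX$;
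- all laws with independent coordinates;
- all Gaussian laws.

A model $(B,X',E')$ is *admissible* if $B$ has unit columns, $BX'$ and $E'$ are $R$-sub-Gaussian, and the law of $E'$ is in the chosen class.

**Theorem 2:** Let $(A,X,E)$ be admissible, with $A$ proper and $X$ generic. There is a constant $C$, depending on this model, on $R$ and on the class, such that every admissible model $(B,X',E')$ with data $Y'$ satisfies

$$\mathrm{dist}(A,B)\le C\,\|\widehat Y-\widehat{Y'}\|_*.\tag{2}$$

**Corollary 2:** In the setting of Theorem 2, suppose we observe $y_i=Y_i+r_i$ for $i\in[N]$, where the $Y_i$ are independent copies of $Y$ and the $r_i$ are arbitrary with $\|r_i\|\le\eta\le1$. Put $f_N(z)=N^{-1}\sum_ie^{z\cdot y_i}$, and let $0<\gamma<1$. With probability at least $1-\gamma$, every admissible model that minimizes $\|f_N-\widehat{Y'}\|_*$ to within $N^{-1/2}$ satisfies

$$\mathrm{dist}(A,B)\le C'(N^{-1/2}+\eta)/\gamma,$$

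where $C'$ does not depend on $N$, $\eta$ or $\gamma$.

The $r_i$ can absorb the small entries of approximately sparse codes. Only they leave an error as $N\to\infty$.

*Proof of Theorem 1:* Put $G=\widehat{BX'}$. Independence gives

$$F\widehat E=G\widehat{E'}.\tag{3}$$

If $\widehat{E'}$ vanishes on $V$, then $\Omega=\widehat{E'}/F$ is entire by Lemma 3(a), and (3) gives (ii).

Otherwise $G$ vanishes on a nonempty open subset of $V$, and Lemma 1 gives $G=F$. Hence $BX'\overset d=AX$ and, by (3), $E'\overset d=E$. By Lemma 3(c), each $\mathcal A_S$ with $S\in\mathcal S$ lies in the span of some $k$ columns of $B$, and so equals it. Fact 1 with $\gamma=0$ gives $A=BPD$. Thus $B$ is injective on $k$-sparse vectors, with continuous inverse, and $BX'\overset d=B(PDX)$ implies $X'\overset d=PDX$. ■

*Proof of Corollary 1:* We show in both cases that $F$ does not divide $\widehat{E'}$.

(a) Choose a real unit vector $v$ with $\operatorname{diam}(v\cdot AX)=\operatorname{diam}AX$. If $F$ divided $\widehat{E'}$, every zero of $s\mapsto F(sv)$ would be a zero of $s\mapsto\widehat{E'}(sv)$, with at least the same multiplicity. Fact 2 would give $\operatorname{diam}(v\cdot E')\ge\operatorname{diam}AX$, a contradiction.

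(b) Here $\widehat{E'}(z)=\prod_j\widehat{\xi_j}(W_j\cdot z)$, whose zero set is a locally finite union of hyperplanes. By Lemma 3(b) and (d), $V$ is nonempty and no open piece of it lies in a hyperplane. So $\widehat{E'}$ does not vanish on all of $V$. ■

*Proof of Theorem 2:* Suppose there are admissible models $(B_j,X_j,E_j)$, with data $Y_j$, such that

$$d_j:=\mathrm{dist}(A,B_j)>j\,\|\widehat Y-\widehat{Y_j}\|_*.$$

Note that $0<d_j\le2$. Put $G_j=\widehat{B_jX_j}$. By the mean value inequality for holomorphic functions,

$$G_j\widehat{E_j}-F\widehat E=o(d_j)\quad\text{locally uniformly.}\tag{4}$$

We first show that the models converge to the true one. Pass to a subsequence along which $B_jX_j$ and $E_j$ converge in law, to $Z$ and $E_\infty$, and the span of the columns of $B_j$ indexed by each $k$-set $T$ converges in gap to a subspace $Q_T$. Then $\dim Q_T\le k$, and $Z\in\bigcup_TQ_T$ almost surely. The sub-Gaussian bounds make the transforms converge locally uniformly, so $\widehat Z\,\widehat{E_\infty}=F\widehat E$.

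Each class in Definition 5 is weakly closed. By the proof of Corollary 1 and Lemma 3(a), $\widehat{E_\infty}$ therefore does not vanish on all of $V$. Lemma 1 gives $\widehat Z=F$, and hence $\widehat{E_\infty}=\widehat E$. By Lemma 3(c), each $\mathcal A_S$ with $S\in\mathcal S$ is one of the $Q_T$. Since all columns are unit vectors, Fact 1 now shows that $d_j\to0$.

Permute and change the signs of the columns of $B_j$, and of the entries of $X_j$, so that $\max_i\|(B_j-A)e_i\|=d_j$. For large $j$, the matrix $B_j$ has the lower-RIP with constant $\alpha/2$, so the $X_j$ are uniformly sub-Gaussian. Any limit in law $X_\infty$ is $k$-sparse and has $AX_\infty\overset d=AX$, so $X_\infty\overset d=X$. Thus $\widehat{X_j}\to\Phi$ locally uniformly, with all derivatives.

Next we linearize. Along a subsequence, $(B_j-A)/d_j$ converges to a nonzero real matrix with columns $u_i$. The unit norms give $u_i\cdot a_i=0$. Taylor's formula yields

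$$G_j(z)=\widehat{X_j}(A^\top z)+d_jL(z)+o(d_j),\qquad L(z)=\sum_i(u_i\cdot z)\,(\partial_i\Phi)(A^\top z).\tag{5}$$

By Lemma 3(b), we can choose $z_0\in V$ with $\widehat E(z_0)\ne0$ such that $\ell=\nabla F(z_0)$ lies in no span of $k+1$ columns of $A$ and in no $\mathrm{Span}\{a_i,u_i\}$. By (4) and (5), uniformly near $z_0$,

$$L=\lim_{j\to\infty}d_j^{-1}\Big(F\,\widehat E/\widehat{E_j}-\widehat{X_j}(A^\top z)\Big).$$

Consider the space $\mathcal W$ of Lemma 4, formed from the list of all $k$-column spans of $A$. The Taylor series at $z_0$ of each function on the right lies in $\mathcal W$. Membership in $\mathcal W$ is a linear condition on finitely many coefficients, so $L\in\mathcal W$. Also $\sum_i(u_i\cdot z_0)(\partial_i\Phi)(A^\top z)\in\mathcal W$.

Subtracting and applying Lemma 4(b), we get $u_i\in\mathrm{Span}\{a_i,\ell\}$ for all $i$. By the choice of $\ell$, each $u_i$ is a multiple of $a_i$, and hence zero. This is a contradiction. ■

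*Proof of Corollary 2:* Let $g_N(z)=N^{-1}\sum_ie^{z\cdot Y_i}$. Then

$$\mathbb E|g_N(z)-\widehat Y(z)|^2\le\frac{\widehat Y(2\operatorname{Re}z)}N,\qquad|f_N(z)-g_N(z)|\le\eta\|z\|e^{\|z\|}\,\frac1N\sum_ie^{\operatorname{Re}z\cdot Y_i}.$$

Since $Y$ is sub-Gaussian, $\widehat Y(2\operatorname{Re}z)\le e^{O(1+\|z\|^2)}$. Hence $\|f_N-\widehat Y\|_*$ is bounded by a random variable of mean $O(N^{-1/2}+\eta)$. The true model is admissible, so a near-minimizer satisfies $\|\widehat Y-\widehat{Y'}\|_*\le2\|f_N-\widehat Y\|_*+N^{-1/2}$. Apply (2) and Markov's inequality. ■

**Lemma 1 (Main Lemma):** Let $Z$ be a light-tailed random vector with values in a union of at most $M$ subspaces of dimension at most $k$. If $G=\widehat Z$ vanishes on a nonempty open subset of $V$, then $G=F$.

*Proof of Lemma 1:* Enlarge the given subspaces to dimension $k$, add all $k$-column spans of $A$, and delete repetitions. This gives a list $Q_1,\dots,Q_J$ with $J\le2M$. Call $\sum_jg_j$ a *ridge sum* if each $g_j$ is an entire function of the linear forms in $Q_j$. Both $F$ and $G$ are ridge sums, as one sees by splitting the expectation according to the subspace containing the random vector. Derivatives of ridge sums are ridge sums.

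By Lemma 3(a), $G$ vanishes on a nonempty connected open set $V_0\subseteq V$ on which $\nabla F\ne0$. We claim that for any such set $V_0$,

$$\text{if a ridge sum }G_1\text{ vanishes on }V_0,\text{ then }G_1/F\text{ is constant on }V_0.\tag{6}$$

Indeed, $H=G_1/F$ is holomorphic near $V_0$. By Lemma 3(b), the hypothesis of Lemma 4 holds at a dense set of points of $V_0$. At these points $\nabla H$ is a multiple of $\nabla F$, by Lemma 4(a). So the restriction of $H$ to $V_0$ has zero differential, which proves (6).

It follows that, for some constant $c$, the ridge sum $G-cF$ vanishes to order at least two along $V_0$. Suppose it is not identically zero. After shrinking $V_0$, we may write it as $HF^r$, where $r\ge2$ and $H$ has no zeros on $V_0$, and we may choose $v$ with $\partial_vF\ne0$ on $V_0$. Then

$$G_2:=\partial_v^{\,r-2}(G-cF)=H_2F^2,$$

where $H_2$ has no zeros on $V_0$. Applying (6) to each partial derivative of $G_2$ shows that $2H_2\nabla F$ is constant on $V_0$. So $\nabla F$ stays in one line, contrary to Lemma 3(b).

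Hence $G=cF$, and $c=1$ because $G(0)=F(0)=1$. ■

The remaining lemmas use formal power series in $w=z-z_0$. We write $\mathfrak m^d$ for the series with no terms of degree below $d$, and $(F)$ for the multiples of $F$. A *derivation* is an additive map $\delta:\mathbb C\to\mathbb C$ with $\delta(xy)=x\,\delta y+y\,\delta x$. We let it act on series coefficient by coefficient. This action obeys the product rule, preserves each $\mathfrak m^d$, and commutes with $\partial_v$ if $\delta$ kills the entries of $v$. Derivations let us vary the code law while holding a competing dictionary fixed.

**Lemma 2:** Fix $z_0\in\mathbb C^n$ and write $\Phi(A^\top z_0+t)=\sum_\beta c_\beta t^\beta$. Fix at most $4nkM$ complex numbers, including the entries of $A$. All but at most $\tau=5nkM$ of the degrees $d\in[q]$ are *good*, in the following sense. For each $S\in\mathcal S$ and each form $\varphi$ of degree $d$ in the variables $(t_i)_{i\in S}$, some derivation $\delta$ kills the fixed numbers and satisfies

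$$\sum_\beta\delta(c_\beta)t^\beta=\varphi(t)+\text{terms of higher degree}.$$

In particular, $\delta F\in\varphi(A^\top w)+\mathfrak m^{d+1}$.

*Proof of Lemma 2:* The $c_\beta$ with $\beta\in\mathcal I$ are nonzero rational multiples of the numbers (1) at $A^\top z_0$. The other $c_\beta$ with $|\beta|\le q$ vanish. Let $K$ be the field generated by the fixed numbers, and let $K_d=K(c_\beta:|\beta|\le d)$. By genericity, $K_q$ has transcendence degree over $K$ at least

$$|\mathcal I|-m-1-4nkM\ge|\mathcal I|-\tau.$$

Transcendence degree is additive in towers. So for all but at most $\tau$ values of $d$, the $c_\beta$ with $\beta\in\mathcal I$ and $|\beta|=d$ are algebraically independent over $K_{d-1}$. For such $d$, there is a derivation $K_d\to\mathbb C$ that vanishes on $K_{d-1}$ and takes any prescribed values on these $c_\beta$. In characteristic zero it extends to $\mathbb C$. We prescribe the coefficients of $\varphi$. ■

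**Lemma 3:**

(a) $\nabla F\ne0$ at every regular point of $V$. Every entire function that vanishes on $V$ is divisible by $F$.

(b) For each subspace $\Gamma\subseteq\mathbb C^n$ of dimension at most $k+1$, the closed set $\{z\in V:\nabla F(z)\in\Gamma\}$ is nowhere dense in $V$.

(c) If $AX$ lies almost surely in a union of at most $M$ subspaces, then each $\mathcal A_S$ with $S\in\mathcal S$ lies in one of them.

(d) $V$ is nonempty.

*Proof of Lemma 3:* In each use of Lemma 2 below we take a good degree $d\ge M$. One exists because $q-M\ge\tau$.

(a) Near a regular point, $F=gf^r$, where $g\ne0$ and $f$ is a local equation of $V$ with nonzero linear term $\ell$. If $r\ge2$, then $\delta F$ is a multiple of $f$ for every derivation $\delta$, so its lowest term is divisible by $\ell$. Taking $\varphi=t_1^d$ and $\varphi=t_2^d$ makes both $a_1$ and $a_2$ parallel to $\ell$, which is impossible. So $r=1$.

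The quotient by $F$ of an entire function vanishing on $V$ is therefore holomorphic off the singular set of $V$. That set has codimension at least two in $\mathbb C^n$, so the quotient is entire.

(b) Suppose $\nabla F\in\Gamma$ on a neighborhood in $V$ of a regular point $z_0$. Since $\operatorname{rank}A>\dim\Gamma$, there are $v$ and $i$ with $\Gamma\cdot v=0$ and $a_i\cdot v\ne0$. Then $\partial_vF=HF$ near $z_0$ for some holomorphic $H$. Apply Lemma 2 with $\varphi=t_i^d$, including the entries of $v$ among the fixed numbers. We obtain

$$\partial_v\delta F-H\,\delta F\in(F).$$

The lowest term on the left is $d(a_i\cdot v)(a_i\cdot w)^{d-1}$, and it must be divisible by the linear term of $F$. So $a_i$ is parallel to $\nabla F(z_0)\in\Gamma$, contradicting $a_i\cdot v\ne0$.

(c) Otherwise, for each of the subspaces choose $v_j$ orthogonal to it but not to $\mathcal A_S$. The operator $\Lambda=\prod_j\partial_{v_j}$ kills $F$, because $\prod_j(v_j\cdot AX)=0$ almost surely. Apply Lemma 2 at $z_0=0$, fixing also the entries of the $v_j$. Then $\Lambda$ kills $\varphi(A^\top w)$ for every form $\varphi$ of degree $d$ in $(t_i)_{i\in S}$. This fails for $(a\cdot w)^d$ when $a\in\mathcal A_S$ is orthogonal to no $v_j$.

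(d) Suppose $F$ has no zeros. For real $v$, the function $s\mapsto F(sv)$ has order at most two, so by Hadamard's theorem it is the exponential of a polynomial of degree at most two. Hence $AX$ is Gaussian. Its support is an affine subspace inside a finite union of $k$-column spans, so it lies in one of them. By (c), $\operatorname{rank}A\le k$, a contradiction. ■

**Lemma 4:** Let $Q_1,\dots,Q_J$, with $J\le2M$, be distinct $k$-dimensional subspaces that include all $k$-column spans of $A$. Let $z_0\in V$. Suppose that $\ell=\nabla F(z_0)$ lies in no sum $Q_i+Q_j$ of dimension at most $k+1$, where $i=j$ is allowed. Let $\mathbb C[[Q_j]]$ be the power series in the linear forms of $Q_j$, and put

$$\mathcal R=\sum_j\mathbb C[[Q_j]],\qquad\mathcal W=\mathcal R+(F)+\mathfrak m^{q+1}.$$

(a) If $HF\in\mathcal R$ for a power series $H$, then the linear term $h$ of $H$ is a multiple of $\ell$.

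(b) If $u_1,\dots,u_m\in\mathbb C^n$ and $L_0=\sum_i(u_i\cdot w)(\partial_i\Phi)(A^\top(z_0+w))$ lies in $\mathcal W$, then $u_i\in\mathrm{Span}\{a_i,\ell\}$ for all $i$.

*Proof of Lemma 4:* We show that $\mathcal W$ has few lowest terms besides the obvious ones, and that a failure of (a) or (b) would produce too many.

Put $s(d)=\binom{d+k-1}{k-1}$ and $b(d)=\sum_{e\le d}s(e)=\binom{d+k}k$, both zero for $d<0$. Let $\Pi=\{w:\ell\cdot w=0\}$. For $0\le d\le q$, define three kinds of spaces of forms of degree $d$ on $\Pi$:

- $U_{j,d}$ consists of the restrictions of the degree-$d$ forms in $\mathbb C[[Q_j]]$. Its dimension is $s(d)$, since $\ell\notin Q_j$.
- $U_d=\sum_jU_{j,d}$.
- $I_d$ consists of the restrictions of the degree-$d$ parts of the elements of $\mathcal W\cap\mathfrak m^d$. It contains $U_d$.

The lowest terms of multiples of $F$ are exactly the forms divisible by $\ell$. Filtering by degree therefore gives

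$$\sum_{d\le q}\dim I_d=\dim\frac{\mathcal W}{(F)+\mathfrak m^{q+1}}\le J\,b(q).\tag{7}$$

For $i\ne j$, the hypothesis on $\ell$ gives $Q_j\not\subseteq Q_i+\mathbb C\ell$. So there is $v_{ij}\in\Pi$ orthogonal to $Q_i$ but not to $Q_j$. The operator $\Lambda_j=\prod_{i\ne j}\partial_{v_{ij}}$ kills $U_{i,d}$ for $i\ne j$. It maps $U_{j,d}$ onto $U_{j,d-J+1}$, because a nonzero directional derivative maps the forms of each degree onto those of the next lower degree. Hence $(\Lambda_1,\dots,\Lambda_J)$ maps $U_d$ onto $\bigoplus_jU_{j,d-J+1}$, and $\dim U_d\ge J\,s(d-J+1)$. With (7),

$$\sum_{d\le q}\dim(I_d/U_d)\le J\,\big(b(q)-b(q-J+1)\big)\le J^2s(q).\tag{8}$$

Fix $S\in\mathcal S$, and number the list so that $Q_1=\mathcal A_S$. We claim that

$$h\in\mathcal A_S+\mathbb C\ell\ \text{ in case (a)},\qquad u_i\in\mathcal A_S+\mathbb C\ell\ \text{ for all }i\in S\text{ in case (b)}.\tag{9}$$

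Apply Lemma 2, fixing the entries of $A$, of bases of the $Q_j$, and in case (b) of the $u_i$. These are at most $2nm+2nkM\le4nkM$ numbers. Take a good degree $d$ with $2\le d\le q-1$, a form $\varphi$ of that degree in $(t_i)_{i\in S}$, and the corresponding $\delta$. Then $\delta\mathcal R\subseteq\mathcal R$, and in particular $\delta F\in\mathcal R$.

In case (a), applying $\delta$ to $HF\in\mathcal R$ gives $H\,\delta F\in\mathcal W$. Hence $(H-H(0))\,\delta F\in\mathcal W$, and

$$(h\cdot w)\,\varphi(A^\top w)\big|_\Pi\in I_{d+1}.\tag{10}$$

In case (b), choose $H$ with $L_0-HF\in\mathcal R+\mathfrak m^{q+1}$. Applying $\delta$ in the same way gives $\delta L_0-(H-H(0))\,\delta F\in\mathcal W$, and so

$$\sum_{i\in S}(u_i\cdot w)\,(\partial_i\varphi)(A^\top w)\Big|_\Pi\in I_d.\tag{11}$$

Suppose (9) fails. Then some $v\in\Pi$ is orthogonal to $\mathcal A_S$ but not to $h$, or in case (b) not to some $u_i$ with $i\in S$. The operator $\partial_v$ sends the forms (10) and (11) to

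$$(h\cdot v)\,\varphi(A^\top w)\qquad\text{and}\qquad\sum_{i\in S}(u_i\cdot v)(\partial_i\varphi)(A^\top w).$$

As $\varphi$ varies, these fill $U_{1,d}$ and $U_{1,d-1}$ respectively. So $\Lambda_1\partial_v$ has rank at least $s(d-J)$ on $I_{d+1}$ in case (a), and on $I_d$ in case (b). It kills every $U_e$. Since $s$ is nondecreasing and at most $\tau$ degrees are not good,

$$\sum_{d\le q}\dim(I_d/U_d)\ge\sum_{d=2}^{q-1-\tau}s(d-J)=b(q-c),\qquad c:=1+\tau+J\le6nkM.$$

Our choice of $q$ gives $q\ge2kc$ and $q\ge4kJ^2$. Therefore

$$\frac{s(q-c)}{s(q)}=\prod_{i=1}^{k-1}\Big(1-\frac c{q+i}\Big)\ge\frac12,\qquad b(q-c)=\frac{q-c+k}k\,s(q-c)>\frac q{4k}\,s(q)\ge J^2s(q).$$

This contradicts (8) and proves (9).

Finally, work modulo $\ell$. Any $k+1$ columns of $A$ remain independent, since their span is a sum $Q_i+Q_j$ of dimension $k+1$. For $2\le r\le k$, the spans of two successive runs of $r$ cyclically consecutive columns therefore meet in the span of their $r-1$ common columns. By descent on $r$, a vector lying in $\mathcal A_S$ for every cyclic interval $S\ni i$ is a multiple of $a_i$. With (9), this proves (b). It also makes $h$ a multiple of both $a_1$ and $a_2$ modulo $\ell$, which proves (a). ■

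## IV. Which Codes Are Generic?

There is an explicit example with finite support. Choose distinct primes $p_\beta$ for $\beta\in\mathcal I$, and let $X$ equal the $k$-sparse integer vector $\beta$ with probability $e^{\sqrt{p_\beta}}/\sigma$, where $\sigma$ normalizes the sum.

The rational matrix $(\beta^\gamma)_{\beta,\gamma\in\mathcal I}$ is invertible. Indeed, the polynomials $\prod_i\binom{x_i}{\gamma_i}$ span the same space as the monomials $x^\gamma$, and their evaluation matrix on $\mathcal I$ is unitriangular. So the numbers (1), together with $\sigma,e^{t_1},\dots,e^{t_m}$, generate a field containing every $e^{\sqrt{p_\beta}}$. These $|\mathcal I|$ numbers are algebraically independent by the Lindemann–Weierstrass theorem. Hence $X$ is generic.

Generic laws are also typical. Call sub-Gaussian laws $\mu_1,\dots,\mu_p$ on $\bigcup_{S\in\mathcal S}\mathbb R^S$ a *rich family* if, for every $t\in\mathbb C^m$, the vectors $\big(\int x^\beta e^{t\cdot x}d\mu_j\big)_{\beta\in\mathcal I}$ span $\mathbb C^{\mathcal I}$. The point masses above form a rich family, and a rich family stays rich when more laws are added.

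**Proposition 1:**

(a) For a rich family, the mixture $\sum_j\theta_j\mu_j$ is generic for Lebesgue almost every probability vector $\theta$.

(b) Let $\mu$ be a sub-Gaussian law on $\bigcup_{S\in\mathcal S}\mathbb R^S$ with a nonzero absolutely continuous part on each $\mathbb R^S$. Then $\mu$ belongs to a rich family whose other members are proportional to $e^{s_j\cdot x}\mu$, with the $s_j\in\mathbb R^m$ as small as desired.

*Proof of Proposition 1:* (a) By richness, the map

$$(\theta,t)\mapsto\Big(\sum_j\theta_j\int x^\beta e^{t\cdot x}d\mu_j\Big)_{\beta\in\mathcal I}$$

is a holomorphic submersion $\mathbb C^p\times\mathbb C^m\to\mathbb C^{\mathcal I}$. A point whose coordinates have transcendence degree below $|\mathcal I|-m$ lies on an algebraic set defined over $\mathbb Q$ of codimension at least $m+1$. There are countably many such sets, and the preimage of each is analytic of dimension at most $p-1$.

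By the constant rank theorem and induction on dimension, the projections of these preimages to $\mathbb C^p$ lie in countably many local complex submanifolds of positive codimension. Each of these meets $\mathbb R^p$ in a null set. So for almost every real $\theta$, the transcendence degree is at least $|\mathcal I|-m$ for all $t$. Dividing by $\sum_j\theta_j$ lowers it by at most one.

(b) Start with the family $\{\mu\}$. Consider the pairs $(t,[f])$ in $\mathbb C^m\times\mathbb P(\mathbb C^{\mathcal I})$, with $f=\sum_{\beta\in\mathcal I}f_\beta x^\beta$, such that $\int fe^{t\cdot x}d\mu_j=0$ for all laws chosen so far. They form an analytic set, and the family is rich exactly when this set is empty.

Pick a point $(t,[f])$ on each of its countably many irreducible components. The measure $f\mu$ is nonzero, so $s\mapsto\int fe^{(t+s)\cdot x}d\mu$ is a nonzero entire function. For almost every real $s$, none of these countably many functions vanishes at $s$. Adding the law proportional to $e^{s\cdot x}\mu$ then lowers the dimension of the analytic set. After finitely many steps the set is empty. ■

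## V. Can the Hypotheses Be Relaxed?

*The threshold in Corollary 1(a) is sharp* for every proper $A$ and every bounded generic $X$. Let $\widetilde X$ be an independent copy of $X$, and let $O$ be a rotation such that $Oa_1$ is parallel to no column of $A$. In the sum $AX+OA\widetilde X$, either term can be called the signal and the other the noise. The two terms have the same diameter, and the two dictionaries are inequivalent.

*Independence is needed.* For $B$ near $A$, the small dependent noise $E=(B-A)X$ turns $AX$ into $BX$. So the error of order $\varepsilon$ in [1], [4] cannot be removed in their worst-case model.

*Genericity cannot simply be dropped* when $k\ge2$. Let $X_0$ have a uniformly random support of size $k-1$ in $[m-1]$, and let $X_1,X_2$ have uniformly random supports of size one in $[m]$. Take the three vectors independent, with independent nonzero entries uniform on $[-1,1]$. Let $B$ agree with $A$ except that its last column is a unit vector in a new direction. Then

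$$A(X_0+\varepsilon X_1)+\varepsilon BX_2=B(X_0+\varepsilon X_2)+\varepsilon AX_1.$$

Both codes have an absolutely continuous part on every support of size $k$. Both noises are independent of their signals and have norm at most $\varepsilon$, while both signals have diameter at least $2$.

Two limitations remain. First, for $k\ge2$, laws whose nonzero entries are exactly independent given the support are not generic. When they are sub-Gaussian with densities, our theorems cover their small random reweightings but do not decide the laws themselves. Second, the constant in Theorem 2 comes from a compactness argument. We have no explicit bound on it and no efficient algorithm for the fit in Corollary 2.
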